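\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={15.2true cm,23true cm}]{geometry}
\newtheorem{theorem}{Theorem}

\title{On a Short Proof of Local Convergence of the Inexact Rayleigh Quotient
Iteration with Lanczos Inner Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a simple eigenvalue of a Hermitian matrix, Jia proved that the inexact
Rayleigh quotient iteration with Lanczos inner solves converges locally
quadratically if the inner residual norms are bounded by a constant, which may
exceed one. He also gave conditions for cubic and linear convergence. We give a
short, self-contained proof of these results. The Lanczos residual norm is the
tangent of an angle, and the triangle inequality for angles leads to one bound
for both the next eigenvector error and the next outer residual norm. The three
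rates follow from it by substitution. Our inequalities hold, with no terms
neglected, under explicit conditions on the accuracy of the current iterate.
Those for the outer residual norm involve the gap but not the spread of the
spectrum. Local quadratic and cubic convergence also follow for tuned positive
definite preconditioners with uniformly bounded inverses.
\end{abstract}

\section{Introduction}\label{intro}

Let $A\in\mathbb{C}^{n\times n}$, $n\ge2$, be Hermitian, with
\[
Ax_j=\lambda_jx_j,\qquad j=1,2,\ldots,n,
\]
and $x_1,\ldots,x_n$ orthonormal. The wanted eigenvalue $\lambda_1$ is simple
and may lie anywhere in the spectrum. Its gap, and the ratio of the spread to
the gap, are
\[
\delta=\min_{j\ge2}|\lambda_j-\lambda_1|,\qquad
\beta=\frac{\lambda_{\max}-\lambda_{\min}}{\delta}\ge1 .
\]
Given a unit vector $u_k$ with $\theta_k=u_k^*Au_k$, the Rayleigh quotient
iteration (RQI) solves $(A-\theta_kI)w=u_k$ and normalizes the solution. The
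inexact RQI accepts an approximate solution, whose residual norm we call
$\xi_{k+1}$. The question is how large $\xi_{k+1}$ may be if
$\phi_k=\angle(u_k,x_1)$ and $r_k=(A-\theta_kI)u_k$ are to tend to zero at a
prescribed rate.

Smit and Paardekooper \cite{smit} and van den Eshof \cite{eshof} proved local
quadratic convergence for $\xi_{k+1}\le\xi<1$; see also Simoncini and Eld\'en
\cite{simoncini} and Notay \cite{notay}. The main result of Jia
\cite[Theorem~4]{jia} is that the restriction $\xi<1$ can be removed when the
inner solver is the Lanczos method. It states that, asymptotically,
\begin{equation}\label{quad}
\tan\phi_{k+1}\le\frac{2\beta\xi}{1-\alpha}\sin^2\phi_k
\end{equation}
if $\xi_{k+1}\le\xi$ and $\xi\sin\phi_k\le\alpha<1$, that the convergence is
cubic if $\xi_{k+1}=O(\sin\phi_k)$, and that
$\tan\phi_{k+1}\le\gamma\sin\phi_k$, with $0<\gamma<1$, if
\begin{equation}\label{lin}
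\xi_{k+1}\le\frac{\gamma-2\beta\sin^2\phi_k}{(2\beta+\gamma)\sin\phi_k}.
\end{equation}
Theorem~5 of \cite{jia} is the counterpart in terms of $\|r_k\|$. (There
$\delta$ is written $|\lambda_2-\lambda_1|$.)

Jia's proof decomposes both the iterate and the inner residual with respect to
$x_1$. It invokes a general convergence theorem from \cite{jiaminres}, whose
hypothesis is the so-called uniform positiveness condition. To verify that
hypothesis, it estimates the sine and cosine of the angle between the inner
residual and $x_1$, using Taylor expansions with the higher order terms dropped.
The result on $\|r_k\|$ is then obtained by converting angles to residual
norms, at the price of additional factors of $\beta$.

We replace this chain by one observation. The vectors $u_k$ and
$(A-\theta_kI)w_{k+1}$, where $w_{k+1}$ is the Lanczos approximation, are a leg
and the hypotenuse of a right triangle, so the angle between them is
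$\arctan\xi_{k+1}$. Hence $u_{k+1}$ is the result of an \emph{exact} inverse
iteration step from a vector within angle $\phi_k+\arctan\xi_{k+1}$ of $x_1$.
With $\varepsilon_k=|\theta_k-\lambda_1|/\delta$, this gives
\[
\max\Bigl\{\tan\phi_{k+1},\frac{\|r_{k+1}\|}{\delta}\Bigr\}
\le\frac{\varepsilon_k}{1-\varepsilon_k}\tan(\phi_k+\arctan\xi_{k+1})
\]
whenever $\varepsilon_k<1$ and the angle on the right is less than $\pi/2$.
Both of Jia's theorems are read off from this bound. The position of the inner
residual relative to $x_1$ is never estimated, no expansion is made, and
uniform positiveness is a by-product instead of a step in the proof.

The tools are classical. Viewing an inexact step as an exact step with a
perturbed right-hand side is standard in this subject \cite{smit,eshof}. The
contraction of the tangent by inverse iteration is in Parlett
\cite[Chapter~4]{parlett}, and a version for sines is
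\cite[Lemma~1]{vech}. That the orthogonality of the Lanczos residual to $u_k$
is the property that matters is Jia's insight. Our contribution is to express
it as an angle, and to run the contraction argument on
$\|(A-\lambda_1I)u_{k+1}\|$, which controls both errors at once. No cited
result is needed in the proofs.

Section~\ref{general} proves the one-step bound for an arbitrary inner solver.
Section~\ref{lanczos} deduces Jia's theorems, Section~\ref{tuned} treats tuned
preconditioners, and Section~\ref{conc} concludes.

We write $\|\cdot\|$ for the 2-norm and $^*$ for the conjugate transpose. The
angle $\angle(a,b)\in[0,\pi/2]$ is defined by
$\cos\angle(a,b)=|a^*b|/(\|a\|\|b\|)$. Arithmetic is exact, and $r_k\ne0$,
since otherwise the iteration stops.

\section{The inexact RQI and a general one-step bound}\label{general}

A step of the inexact RQI produces $w_{k+1}\ne0$ and $u_{k+1}$ with
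\begin{equation}\label{step}
y_k:=(A-\theta_kI)w_{k+1}=u_k+\xi_{k+1}d_{k+1},\qquad \|d_{k+1}\|=1,\qquad
u_{k+1}=\frac{w_{k+1}}{\|w_{k+1}\|}.
\end{equation}
Put $C=A-\lambda_1I$. Every iterate satisfies
\begin{align}
&\delta\sin\phi_k\le\|Cu_k\|\le\beta\delta\sin\phi_k,\label{f1}\\
&\delta\varepsilon_k=|u_k^*Cu_k|\le\|Cu_k\|\sin\phi_k,\label{f2}\\
&\|Cu_k\|^2=\|r_k\|^2+(\delta\varepsilon_k)^2.\label{f3}
\end{align}
Indeed, (\ref{f1}) follows by expanding $u_k$ in eigenvectors, (\ref{f2}) from
$Cu_k\perp x_1$, and (\ref{f3}) from $r_k\perp u_k$. In particular,
$\varepsilon_k\le\beta\sin^2\phi_k$.

\begin{theorem}\label{onestep}
Let $y_k\ne0$ and $\eta_k=\angle(y_k,u_k)$. If $\varepsilon_k<1$ and
$\phi_k+\eta_k<\pi/2$, then
\begin{equation}\label{main}
\max\Bigl\{\tan\phi_{k+1},\frac{\|r_{k+1}\|}{\delta}\Bigr\}
\le\frac{\varepsilon_k}{1-\varepsilon_k}\tan(\phi_k+\eta_k).
\end{equation}
\end{theorem}

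\begin{proof}
Splitting $x_1$ and $y_k$ along and orthogonally to $u_k$ gives the triangle
inequality for angles,
\begin{equation}\label{tri}
\cos\angle(y_k,x_1)\ge\cos\phi_k\cos\eta_k-\sin\phi_k\sin\eta_k
=\cos(\phi_k+\eta_k)>0.
\end{equation}
Write $u_{k+1}=\sum_ja_jx_j$. Then $y_k$ is a multiple of
$\sum_j(\lambda_j-\theta_k)a_jx_j$, whose first coefficient is nonzero by
(\ref{tri}). For $j\ge2$ we have
$|\lambda_j-\theta_k|\ge|\lambda_j-\lambda_1|-\delta\varepsilon_k
\ge(1-\varepsilon_k)|\lambda_j-\lambda_1|$. Therefore
\[
\tan(\phi_k+\eta_k)\ge\tan\angle(y_k,x_1)
=\frac{\bigl(\sum_{j\ge2}|(\lambda_j-\theta_k)a_j|^2\bigr)^{1/2}}
{|(\lambda_1-\theta_k)a_1|}
\ge\frac{1-\varepsilon_k}{\varepsilon_k}\cdot
\frac{\|Cu_{k+1}\|}{\delta\cos\phi_{k+1}}.
\]
The last fraction is at least $\tan\phi_{k+1}$ by (\ref{f1}), and at least
$\|r_{k+1}\|/\delta$ by (\ref{f3}).
\end{proof}

{\bf Remark 1.} Rescaling $w_{k+1}$ changes $\xi_{k+1}$, but it changes neither
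$\eta_k$ nor the direction of $u_{k+1}$. This is why the angle is the more
convenient measure of inner accuracy.

\section{Convergence with unpreconditioned Lanczos inner solves}\label{lanczos}

Started from zero, the Lanczos method chooses $w_{k+1}$ in a Krylov subspace
$\mathcal{K}_m(A,u_k)$ so that the residual is orthogonal to that subspace. As
in \cite{jia}, we assume that this approximation exists. Since
$u_k\in\mathcal{K}_m(A,u_k)$, we have $y_k-u_k\perp u_k$, and so
\[
\tan\eta_k=\xi_{k+1},\qquad \|y_k\|=1/\cos\eta_k .
\]
By the addition formula for the tangent, Theorem~\ref{onestep} now reads
\begin{equation}\label{key}
\max\Bigl\{\tan\phi_{k+1},\frac{\|r_{k+1}\|}{\delta}\Bigr\}
\le\frac{\varepsilon_k}{1-\varepsilon_k}\cdot
\frac{\sin\phi_k+\xi_{k+1}\cos\phi_k}{\cos\phi_k-\xi_{k+1}\sin\phi_k},
\end{equation}
provided that both denominators on the right are positive. Jia's uniform
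positiveness condition asks that $|x_1^*y_k|\ge c$ for a constant $c>0$, and
(\ref{tri}) reads
\begin{equation}\label{up}
|x_1^*y_k|\ge\cos\phi_k-\xi_{k+1}\sin\phi_k .
\end{equation}

The next theorem is \cite[Theorem~4]{jia}, with explicit conditions in place
of the word ``asymptotically''. In both theorems below, $\xi>0$, $M\ge0$ and
$\alpha,\gamma\in(0,1)$ are constants.

\begin{theorem}\label{angles}
For the inexact RQI with Lanczos, suppose that
\begin{equation}\label{H}
\xi_{k+1}\sin\phi_k\le\alpha,\qquad 8\beta\sin^2\phi_k\le1-\alpha .
\end{equation}
Then uniform positiveness holds with $c=\frac78(1-\alpha)$, and
\begin{equation}\label{anglebound}
\tan\phi_{k+1}\le\frac{4\beta}{3}\cdot
\frac{\sin\phi_k+\xi_{k+1}}{1-\xi_{k+1}\sin\phi_k}\,\sin^2\phi_k .
\end{equation}
In particular:
\begin{enumerate}
\item[\rm(i)] If $\xi_{k+1}\le\xi$ and $\sin\phi_k\le\xi/2$, then the quadratic
bound {\rm(\ref{quad})} holds.
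\item[\rm(ii)] If $\xi_{k+1}\le M\sin\phi_k$, then
$\tan\phi_{k+1}\le\frac{4\beta(1+M)}{3(1-\alpha)}\sin^3\phi_k$.
\item[\rm(iii)] If $\xi_{k+1}$ satisfies {\rm(\ref{lin})}, then
$\tan\phi_{k+1}\le\gamma\sin\phi_k$. In this case {\rm(\ref{H})} may be
replaced by $12\beta\sin^2\phi_k\le1$.
\end{enumerate}
If the condition on $\xi_{k+1}$ in one of {\rm(i)--(iii)} holds for all $k$ and
$\phi_0$ is small enough, then the corresponding bound holds for all $k$ and
$\phi_k\to0$.
\end{theorem}

\begin{proof}
Let $s=\sin\phi_k$. By (\ref{H}), both $s^2$ and $\varepsilon_k$ are at most
$\beta s^2\le\frac18(1-\xi_{k+1}s)$. Since $\cos\phi_k\ge1-s^2$,
\[
1-\varepsilon_k\ge\tfrac78,\qquad
\cos\phi_k-\xi_{k+1}s\ge\tfrac78(1-\xi_{k+1}s).
\]
Thus (\ref{up}) gives the value of $c$, and (\ref{key}) gives
(\ref{anglebound}) because $(8/7)^2<4/3$.

Part (i) follows from $\frac43(s+\xi)\le2\xi$, and (ii) is immediate. Condition
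(\ref{lin}) is the inequality $2\beta s(s+\xi_{k+1})\le\gamma(1-\xi_{k+1}s)$,
which gives (iii). It also implies
$\xi_{k+1}s\le\gamma/(2\beta+\gamma)<1/3$, so we may take $\alpha=1/3$ in
(\ref{H}).

In each case all the remaining hypotheses hold for small $s$, and
$\sin\phi_{k+1}\le\gamma s$ for small $s$. The last assertion follows by
induction.
\end{proof}

The same bound (\ref{key}) yields the result in terms of residual norms.

\begin{theorem}\label{residuals}
For the inexact RQI with Lanczos, suppose that
\begin{equation}\label{Hr}
\phi_k\le\frac\pi4,\qquad |\theta_k-\lambda_1|\le\frac\delta2,\qquad
\frac{2\xi_{k+1}\|r_k\|}{\delta}\le\alpha .
\end{equation}
Then uniform positiveness holds with $c=(1-\alpha)/\sqrt2$, and
\begin{equation}\label{resbound}
\|r_{k+1}\|\le\frac{4(2\|r_k\|+\xi_{k+1}\delta)}
{\delta(\delta-2\xi_{k+1}\|r_k\|)}\,\|r_k\|^2 .
\end{equation}
In particular:
\begin{enumerate}
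\item[\rm(i)] If $\xi_{k+1}\le\xi$, then
$\|r_{k+1}\|\le\frac{4(2\|r_k\|+\xi\delta)}{(1-\alpha)\delta^2}\|r_k\|^2$.
\item[\rm(ii)] If $\xi_{k+1}\le M\|r_k\|$, then
$\|r_{k+1}\|\le\frac{4(2+M\delta)}{(1-\alpha)\delta^2}\|r_k\|^3$.
\item[\rm(iii)] We have $\|r_{k+1}\|\le\gamma\|r_k\|$ if
\begin{equation}\label{linr}
\xi_{k+1}\le\frac{\gamma\delta^2-8\|r_k\|^2}{2\delta(2+\gamma)\|r_k\|}.
\end{equation}
This condition implies the third inequality of {\rm(\ref{Hr})} with
$\alpha=1/3$.
\end{enumerate}
If the condition on $\xi_{k+1}$ in one of {\rm(i)--(iii)} holds for all $k$ and
$\phi_0$ is small enough, then the corresponding bound holds for all $k$,
$\|r_k\|\to0$ and $\phi_k\to0$.
\end{theorem}

\begin{proof}
By (\ref{f2}) and (\ref{f3}), $\|Cu_k\|\cos\phi_k\le\|r_k\|$. Together with
(\ref{f1}), (\ref{f2}) and $\cos^2\phi_k\ge1/2$, this gives
\begin{equation}\label{apost}
\tan\phi_k\le\frac{\|Cu_k\|}{\delta\cos\phi_k}\le\frac{2\|r_k\|}{\delta},
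\qquad
\varepsilon_k\le\frac{\|Cu_k\|^2}{\delta^2}\le\frac{2\|r_k\|^2}{\delta^2}.
\end{equation}
Hence the right-hand side of (\ref{up}) is at least $(1-\alpha)/\sqrt2$. The
last fraction in (\ref{key}) equals
$(\tan\phi_k+\xi_{k+1})/(1-\xi_{k+1}\tan\phi_k)$. Inserting (\ref{apost}) and
$1-\varepsilon_k\ge1/2$ proves (\ref{resbound}). Parts (i) and (ii) are
immediate. Condition (\ref{linr}) gives
$2\xi_{k+1}\|r_k\|/\delta\le\gamma/(2+\gamma)<1/3$, and it says exactly that
the right-hand side of (\ref{resbound}) is at most $\gamma\|r_k\|$.

For the last assertion, note that $\|r_0\|\le\beta\delta\sin\phi_0$. In each
case the right-hand side of (\ref{resbound}) is at most $\gamma\|r_k\|$ when
$\|r_k\|$ is small. By (\ref{key}) it also bounds $\delta\tan\phi_{k+1}$. So
$\phi_{k+1}\le\pi/4$, then $\varepsilon_{k+1}\le1/2$ by (\ref{apost}), and
induction applies.
\end{proof}

We add four remarks on these results.
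\smallskip

{\bf Remark 2.} Theorem~5 of \cite{jia} has $8\beta^2$ where (\ref{resbound})
and (i) have $4$. Its condition for linear convergence is
\[
\xi_{k+1}\le\frac{\gamma\delta^2-16\beta^2\|r_k\|^2}
{2\delta(4\beta^2+\gamma)\|r_k\|},
\]
which implies (\ref{linr}). The first two conditions of (\ref{Hr}) are among
the standing assumptions of \cite{jia}. Thus Theorem~\ref{residuals} contains
Jia's theorem and removes $\beta$ from it. The auxiliary estimates
(\ref{apost}) are of a well-known kind; compare
\cite[Section~11.7]{parlett} and \cite{zhu}.

{\bf Remark 3.} The smallness conditions on $\phi_k$ in Theorem~\ref{angles}
make precise the locality assumed throughout \cite{jia}, and they cannot simply
be deleted. For $A=\mathrm{diag}(0,1)$ and $\lambda_1=0$, two Lanczos steps give
$\xi_{k+1}=0$ and $\tan\phi_{k+1}=\tan^3\phi_k$. This violates (\ref{quad}) if
$\xi$ is small enough relative to $\phi_k$. If $\sin^2\phi_k=2/5$, then
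(\ref{lin}) holds with $\gamma=4/5$, while $\tan\phi_{k+1}>0.86\sin\phi_k$.

{\bf Remark 4.} Nothing special happens at $\xi_{k+1}=1$, which merely means
$\eta_k=\pi/4$. The bound (\ref{key}) breaks down when $\phi_k+\eta_k$ reaches
$\pi/2$, that is, at $\xi_{k+1}=\cot\phi_k$. This explains the scale
$1/\sin\phi_k$ in (\ref{lin}).

{\bf Remark 5.} The closest earlier estimate is van den Eshof's \cite{eshof}.
As restated in \cite[Theorem~1]{jiaminres}, it says that for any solver with
$\xi_{k+1}\le\xi<1$,
\[
\tan\phi_{k+1}\le\frac{\beta\xi}{\sqrt{1-\xi^2}}\sin^2\phi_k+O(\sin^3\phi_k).
\]
The rescaled Lanczos approximation $w_{k+1}/(1+\xi_{k+1}^2)$ has residual norm
$\sin\eta_k<1$, so quadratic convergence for a fixed bound on $\xi_{k+1}$ can
also be deduced from that result. As stated, however, it does not control the
remainder when the tolerance approaches one. Such control is needed in the
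range $\xi_{k+1}\sin\phi_k\le\alpha$ and for linear convergence.

\section{Convergence with tuned preconditioned Lanczos inner solves}\label{tuned}

Let $\mathcal{Q}_k=\mathcal{L}_k\mathcal{L}_k^*$ be positive definite and tuned
in the sense of Freitag and Spence \cite{freitag}, that is,
$\mathcal{Q}_ku_k=Au_k$. Apply the Lanczos method, started from zero, to
\[
\mathcal{L}_k^{-1}(A-\theta_kI)\mathcal{L}_k^{-*}\hat w=\mathcal{L}_k^{-1}u_k,
\]
and let $w_{k+1}=\mathcal{L}_k^{-*}\hat w_{k+1}$. We keep the notation
(\ref{step}), so $\xi_{k+1}$ is the residual norm of the original system. In
\cite[Section~4]{jia} this case is handled through the eigenvectors of the
preconditioned matrix. Here it is enough to bound $\eta_k$.

\begin{theorem}\label{prec}
Let $\tau_k=\|\mathcal{Q}_k^{-1}r_k\|$. If $\xi_{k+1}\tau_k<1$, then
\[
\tan\eta_k\le\tilde\xi_{k+1}:=\frac{\xi_{k+1}}{1-\xi_{k+1}\tau_k}.
\]
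Consequently, the bounds on $\phi_{k+1}$ and $\|r_{k+1}\|$ in
Theorems~{\rm\ref{angles}} and {\rm\ref{residuals}} hold with
$\tilde\xi_{k+1}$ replacing $\xi_{k+1}$ in both hypotheses and conclusions.
\end{theorem}

\begin{proof}
The Galerkin condition gives
$\mathcal{L}_k^{-1}(y_k-u_k)\perp\mathcal{L}_k^{-1}u_k$, that is,
$y_k-u_k\perp\mathcal{Q}_k^{-1}u_k$. Tuning gives
$u_k=\theta_k\mathcal{Q}_k^{-1}u_k+\mathcal{Q}_k^{-1}r_k$. Hence
$|u_k^*(y_k-u_k)|\le\xi_{k+1}\tau_k$, and $|u_k^*y_k|\ge1-\xi_{k+1}\tau_k$. The
component of $y_k$ orthogonal to $u_k$ has norm at most $\xi_{k+1}$, which
proves the bound on $\tan\eta_k$. By Theorem~\ref{onestep}, (\ref{key}) holds
with $\tilde\xi_{k+1}$, and the bounds in question were deduced from
(\ref{key}).
\end{proof}

If $\|\mathcal{Q}_k^{-1}\|$ is bounded uniformly in $k$, then
$\tau_k=O(\|r_k\|)$. The local convergence is then quadratic for bounded
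$\xi_{k+1}$ and cubic for $\xi_{k+1}=O(\|r_k\|)$.

\section{Conclusions}\label{conc}

Jia's local cubic, quadratic and linear convergence results for the inexact RQI
with Lanczos all follow from the one-step bound (\ref{main}) and the identity
$\tan\eta_k=\xi_{k+1}$. The only property of the Lanczos method used is that its
residual is orthogonal to $u_k$. The results of Section~\ref{lanczos} therefore
hold for every Galerkin solver whose search space contains $u_k$. For other
inner solvers, Theorem~\ref{onestep} gives a convergence bound as soon as
$\eta_k$ can be estimated, as Section~\ref{tuned} illustrates.

\begin{thebibliography}{99}

\bibitem{eshof} J.~van den Eshof, The convergence of Jacobi--Davidson
iterations for Hermitian eigenproblems, \emph{Numer. Linear Algebra Appl.}, 9
(2002), 163--179.

\bibitem{freitag} M.~A. Freitag and A.~Spence, A tuned preconditioner for
inexact inverse iteration applied to Hermitian eigenvalue problems,
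\emph{IMA J. Numer. Anal.}, 28 (2008), 522--551.

\bibitem{jiaminres} Z.~Jia, On convergence of the inexact Rayleigh quotient
iteration with MINRES, arXiv:0906.2238.

\bibitem{jia} Z.~Jia, On convergence of the inexact Rayleigh quotient iteration
with the Lanczos method used for solving linear systems, arXiv:0906.2239.

\bibitem{notay} Y.~Notay, Convergence analysis of inexact Rayleigh quotient
iteration, \emph{SIAM J. Matrix Anal. Appl.}, 24 (2003), 627--644.

\bibitem{parlett} B.~N. Parlett, \emph{The Symmetric Eigenvalue Problem}, SIAM,
Philadelphia, 1998.

\bibitem{simoncini} V.~Simoncini and L.~Eld\'en, Inexact Rayleigh quotient-type
methods for eigenvalue computations, \emph{BIT}, 42 (2002), 159--182.

\bibitem{smit} P.~Smit and M.~H.~C. Paardekooper, The effects of inexact
solvers in algorithms for symmetric eigenvalue problems, \emph{Linear Algebra
Appl.}, 287 (1999), 337--357.

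\bibitem{vech} E.~Vecharynski, A generalization of Saad's bound on harmonic
Ritz vectors of Hermitian matrices, arXiv:1512.01584.

\bibitem{zhu} P.~Zhu, M.~E. Argentati and A.~V. Knyazev, Bounds for the
Rayleigh quotient and the spectrum of self-adjoint operators,
\emph{SIAM J. Matrix Anal. Appl.}, 34 (2013), 244--256.

\end{thebibliography}

\end{document}
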